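# Nesterov's Method Is Robustly Stable Without Resets: Sharp Bounds for Persistent Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Nesterov's accelerated gradient method, with no resets, switching, or projection, renders the set of minimizers of a smooth convex function uniformly globally asymptotically stable whenever that set is nonempty and bounded. Moreover, the effect of small persistent gradient errors saturates. If the gradient is $M$-Lipschitz, the errors have norm at most $\delta$, and $R$ bounds the radius of a sublevel set containing the initial point, then the objective error after $k$ steps is at most a constant multiple of
$$\frac{MR^2}{k^2}+\min\Big\{\frac{k^2\delta^2}{M},\,(MR^4\delta^2)^{1/3}\Big\},$$
and each term is sharp. The method is input-to-state stable if the objective grows faster than $|x|^{4/3}$. For radial objectives in dimension at least two, this condition is also necessary. A fixed reset schedule, independent of $R$ and $\delta$, attains the optimal error level $R\delta$ at geometrically spaced times. We also give stability and non-accumulation results in continuous time, and a non-accumulation result for the proximal method.

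## 1 Introduction

### 1.1 Background and Motivation

Nesterov's method [2] for a convex function $L$ with $M$-Lipschitz gradient, subject to gradient errors $e_k$, is
$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\tfrac1M\big(\nabla L(y_k)+e_k\big).\tag{1}$$
Without errors, it converges at the rate $1/k^2$ under the *standard momentum*
$$\beta_0=0,\qquad \beta_k=\frac{k-1}{k+2}\quad(k\ge1).\tag{2}$$
Two continuous-time models of it are relevant here. The first, from [3], is $\ddot\xi+\frac3t\dot\xi+\nabla L(\xi)=0$. The second, from [4], retains the evaluation of the gradient at a look-ahead point. In the form used in [1], with an error $e$ added, it reads
$$\ddot\xi+\frac{3}{\tau+2}\dot\xi+\frac{\zeta^2}{M}\Big(\nabla L\Big(\xi+\frac{\tau-1}{\tau+2}\dot\xi\Big)+e(t)\Big)=0,\qquad \tau=\tau_0+t,\tag{3}$$
where $\zeta>0$ and $\tau_0\ge0$ is the initial value of the clock.

Poveda and Li [5] showed that the first model lacks *uniform global asymptotic stability* (UGAS), and that arbitrarily small disturbances can destabilize it. Hybrid algorithms recover UGAS through resets [5], [6]. Hustig-Schultz and Sanfelice [1] obtain it, under quadratic growth, by switching from (3) to the heavy ball method near the minimizer.

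UGAS is also asserted in [1] for (3) alone. The argument there uses quadratic growth and an estimate $\dot V\le-2V/(\tau+2)$. That estimate degenerates as $\tau_0\to\infty$, so it does not yield uniformity. The assertion nevertheless raises a basic question: is the fragility found in [5] a property of Nesterov's method, or only of its first model?

The literature on inexact gradients suggests that the method itself is fragile. For $|e_k|\le\delta$, the bound of Schmidt, Le Roux, and Bach [7] grows like $k^2\delta^2/M$. For a related error model, Devolder, Glineur, and Nesterov [8] show that an accelerated bound that is linear in the error must accumulate it. Accumulation is known to be avoidable in the following situations:

- the errors decay quickly enough [9], [10];
- a variant of the method projects onto a known compact set [11], [12];
- a stopping rule or a regularization is added [13];
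- $L$ is strongly convex and the momentum is tuned accordingly [13], [14].

For (1)–(2) with non-diminishing errors, the recent survey [15] leaves open whether convergence to an $\varepsilon$-optimal solution can be established. It notes that the available bound accumulates the errors even when sublevel sets are bounded. This paper answers both questions.

### 1.2 Contributions

1) *UGAS without resets.* The method (1) renders the set of minimizers UGAS, uniformly over all momentum sequences in $[0,1]$, if and only if that set is bounded. No quadratic growth is needed (Theorem 1).

2) *The worst-case effect of persistent errors.* We determine the worst-case error of (1)–(2) at every iteration, up to absolute constants. Accumulation stops after about $(MR/\delta)^{2/3}$ steps, at the level $(MR^4\delta^2)^{1/3}$ (Theorem 2).

3) *A critical growth exponent.* Errors of arbitrary bounded size are tolerated if $L$ grows faster than $|x|^{4/3}$, and this exponent is exact (Theorem 3).

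4) *Predetermined momentum schedules.* No schedule that improves on the rate $1/k$ avoids the level $\delta^{2/3}$ at all iterates. One fixed schedule attains the optimal level $R\delta$ at geometrically spaced iterates (Theorem 4).

5) *Continuous time.* Equation (3) alone has the four properties requested in the problem statement of [1]: UGAS, the rate $1/t^2$, exponential convergence under quadratic growth, and robustness (Theorem 5). The switch in [1] also suppresses oscillations, which we do not address.

Several ingredients are known. The look-ahead acts as Hessian-driven damping [4], [18] and dissipates the squared gradient norm [19]. The quantity $L-|\nabla L|^2/(2M)$ appears in Lyapunov functions for optimized gradient methods [20]. Lemma 2 is the classical estimate of [7], [8]. The new step, Lemma 1, combines the dissipation with a virial identity to halve the energy in a time that does not depend on the momentum.

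### 1.3 Notation

The Euclidean norm is $|\cdot|$, the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $a_+:=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A function $b(r,k)$ is of class $\mathcal{KL}$ if it is nondecreasing in $r$, nonincreasing in $k$, and tends to zero both as $r\to0$ and as $k\to\infty$. Class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

## 2 Robust Stability of Nesterov's Method

### 2.1 Problem Statement

**Problem.** Decide whether (1) renders the minimizers of a convex function UGAS, and determine its worst-case behavior under arbitrary errors with $|e_k|\le\delta$.

### 2.2 Modeling

We regard (1) as a system $\mathcal H$ with state $z_k:=(x_k,x_k-x_{k-1})$ and inputs $\beta_k\in[0,1]$ and $|e_k|\le\delta$. Treating $\beta_k$ as an input covers the standard momentum, its time shifts, and every rule that resets the momentum. The errors may be biased or adversarial.

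With $X^*:=\operatorname{argmin}L$ and $L^*:=\min L$, the target set and the energy are
$$\mathcal A:=X^*\times\{0\},\qquad V(x,u):=L(x)-L^*+\tfrac M2|u|^2 .$$

**Definition.** The system $\mathcal H$ is *input-to-state stable* (ISS) if there are $b\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for every $\delta\ge0$, all solutions satisfy
$$|z_k|_{\mathcal A}\le b(|z_0|_{\mathcal A},k)+\gamma(\delta)\qquad\text{for all }k\ge0.$$
The set $\mathcal A$ is *UGAS* if such a bound holds for $\delta=0$. For (3), we use the same definitions with $z=(\xi,\dot\xi)$, measurable errors, and $b,\gamma$ independent of $\tau_0$.

### 2.3 Assumptions and the Robustness Margin

**Assumption 1.** The function $L:\mathbb R^n\to\mathbb R$ is convex and $\mathcal C^1$, and $\nabla L$ is $M$-Lipschitz.

**Assumption 2.** The set $X^*$ is nonempty and bounded.

Since $M$ need not be the smallest Lipschitz constant, shorter constant steps are included. Under these assumptions all sublevel sets of $L$ are compact. Fix $x^*\in X^*$ and, for $H>0$, define
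$$\varrho(H):=\max\{|x-x^*|:\ L(x)-L^*\le2H\},\qquad m(H):=\frac{H^{3/2}}{\sqrt M\,\varrho(H)^2}.$$
We call $m(H)$ the *margin* at energy $H$. Informally, the errors supply at most about $\delta\sqrt{H/M}$ of energy per step, while the look-ahead removes on average at least about $H^2/(M\varrho(H)^2)$. The two balance at $\delta=m(H)$.

### 2.4 Main Results

**Theorem 1 (UGAS and robustness).** *Under Assumptions 1 and 2, $\mathcal A$ is UGAS for $\mathcal H$. Furthermore, let $\Delta>0$, $R\ge\varrho(\Delta)$, and*
$$\Theta:=(MR^4\delta^2)^{1/3}\le\Delta/1000.\tag{4}$$
*Then every solution with $V(z_0)\le\Delta$ satisfies*
$$V(z_k)\le C\min\Big\{\Delta,\ \frac{MR^2}{k}+\Theta\Big\}\qquad\text{for all }k\ge1.\tag{5}$$
*If instead $X^*$ is unbounded, then $\mathcal A$ is not UGAS.*

Given $M,R,\Delta$ and a momentum sequence $\beta$, let $\mathcal E_k(\beta,\delta)$ be the supremum of $L(x_k)-L^*$ over:

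- all dimensions and all $L$ satisfying Assumptions 1 and 2 with $\varrho(\Delta)\le R$;
- all $x_{-1}=x_0$ with $L(x_0)-L^*\le\Delta$;
- all errors bounded by $\delta$.

Such functions exist only if $\Delta\le MR^2/4$. The slightly stronger condition below is used only for the lower bounds.

**Theorem 2 (Worst-case error).** *Let $1000\,\Theta\le\Delta\le MR^2/16$, and let $\beta$ be the standard momentum. For every $k\ge1$,*
$$cB_k\le\mathcal E_k(\beta,\delta)\le CB_k,\qquad B_k:=\min\Big\{\Delta,\frac{MR^2}{k^2}\Big\}+\min\Big\{\frac{k^2\delta^2}{M},\Theta\Big\}.$$
*For $\delta>0$, a single function on $\mathbb R^2$ and a single error sequence give $L(x_k)-L^*\ge c\,\Theta$ for all $k\ge(MR/\delta)^{2/3}$.*

Thus, for small $\varepsilon$, the method reaches accuracy $\varepsilon$ in $O(\sqrt{MR^2/\varepsilon})$ steps and keeps it forever, provided $\delta\le c\,\varepsilon^{3/2}/(\sqrt MR^2)$. This condition on $\delta$ is necessary up to a constant.

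**Theorem 3 (ISS).** *Let Assumptions 1 and 2 hold.*

1) *If $L(x)/|x|^{4/3}\to\infty$ as $|x|\to\infty$, then $\mathcal H$ is ISS.*

2) *If $n\ge2$ and $L(x)$ depends only on $|x|$, this condition is also necessary, even when $\beta$ is restricted to time shifts of (2).*

3) *If $n\ge2$, $L(x)$ depends only on $|x|$, and $L(x)=O(|x|^{4/3})$ at infinity, then from every initial state some bounded error sequence makes the solution of (1)–(2) unbounded.*

For the next result, a *run* consists of consecutive steps of (1) with the sequence (2) restarted from $\beta_0=0$. The *sweep schedule* performs, for $j=0,1,2,\dots$, runs of lengths $2^j,2^{j-1},\dots,1$. Sweep $j$ ends at $k_j:=2^{j+2}-j-3$.

**Theorem 4 (Predetermined schedules).** *Let $1000\,\Theta\le\Delta\le MR^2/16$.*

1) *If a sequence $\beta$ in $[0,1]$ satisfies $\mathcal E_k(\beta,0)=o(1/k)$, then $\limsup_k\mathcal E_k(\beta,\delta)\ge c\,\Theta$.*

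2) *The sweep schedule satisfies $\mathcal E_{k_j}(\beta,\delta)\le C(MR^2/k_j^2+R\delta)$ for every $j$.*

Since $k_{j+1}\le4k_j$, reporting the most recent $x_{k_j}$ gives the bound of item 2 at every time. No algorithm using only inexact gradients can improve on $R\delta$. Indeed, the two functions $\pm\delta x+\frac M2(|x|-R/8)_+^2$ on $\mathbb R$ can return identical inexact gradients, while their optimality gaps sum to at least $R\delta/4$ at every point.

**Theorem 5 (Continuous time).** *Under Assumptions 1 and 2, the following hold for (3).*

1) *The set $\mathcal A$ is UGAS. If $L(x)/|x|^{4/3}\to\infty$, the system is ISS.*

2) *For each bounded set of initial states there are $C',\delta_0>0$ such that*
$$L(\xi(t))-L^*\le C'\big((1+t)^{-1}+\delta^{2/3}\big)$$
*for all $t,\tau_0\ge0$ and $\delta\le\delta_0$. For $\tau_0=0$, the term $(1+t)^{-1}$ may be replaced by $(1+t)^{-2}$.*

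3) *If $L(x)-L^*\ge\alpha|x-x^*|^2$ for some $\alpha>0$ and $e=0$, then convergence is exponential, uniformly in $\tau_0$.*

## 3 Examples

The first two examples apply Proposition 1 of Section 4.2.

**Example 1 (Quadratic growth).** Suppose $L(x)-L^*\ge\alpha|x-x^*|^2$, as in [1]. Then $\varrho(H)^2\le2H/\alpha$, and for all momentum sequences and all $\delta$,
$$V(z_k)\le Ce^{-c\alpha k/M}V(z_0)+CM\delta^2/\alpha^2 .$$
For exact gradients, linear convergence without tuning the momentum is studied in [16], [17].

**Example 2 (Flat minima).** Suppose $L(x)-L^*\ge\alpha|x-x^*|^p$ on $\{L\le L^*+2\Delta\}$, with $p\ge2$. For $H\le\Delta$, the margin is at least a multiple of $H^{3/2-2/p}$. Hence solutions with $V(z_0)\le\Delta$ satisfy $\limsup_kV(z_k)=O(\delta^{2p/(3p-4)})$ as $\delta\to0$. The exponent decreases from $2$ to $2/3$ as $p$ grows.

**Example 3 (Slow growth).** Let $L(x)=(1+|x|^2)^{p/2}$ on $\mathbb R^2$, with $1<p\le2$. By Theorem 3, $\mathcal H$ is ISS exactly when $p>4/3$. For $p\le4/3$, bounded errors can drive the iterates to infinity, although the true gradient becomes arbitrarily larger than the errors.

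## 4 Proofs of the Main Results

The proofs are organized as follows.

- Section 4.1 proves two estimates for an abstract inertial recursion, and Section 4.2 applies them to $\mathcal H$.
- Section 4.3 derives the stability properties and upper bounds.
- Section 4.4 constructs the solutions that give the lower bounds.
- Section 4.5 treats continuous time.

By translating, and dividing $L$ and $e_k$ by $M$, we assume that $x^*=0$, $L^*=0$, and $M=1$.

### 4.1 Properties of an Inertial Recursion

Let $\sigma\in(0,1]$ and $d,\eta\ge0$. Consider vectors $q_k,u_k,g_k,w_k$ and numbers $\Phi_k\ge L(q_k)\ge0$ satisfying
$$u_{k+1}=\beta_ku_k+w_k-g_k,\qquad q_{k+1}=q_k+u_{k+1},\qquad |w_k|\le d,\tag{6a}$$
$$\Phi_{k+1}\le\Phi_k+\langle g_k,u_{k+1}\rangle+\tfrac{1-\sigma}2|g_k|^2+\eta,\tag{6b}$$
$$\Phi_{k+1}\le\langle g_k,q_{k+1}\rangle+\tfrac{1-\sigma}2|g_k|^2+\eta.\tag{6c}$$
Only the case $\sigma=1$, $\eta=0$ is needed before Section 5.

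Put $E_k:=\Phi_k+\frac12|u_k|^2$. Completing the square in (6b) gives
$$E_{k+1}\le\Phi_k+\tfrac12|\beta_ku_k+w_k|^2-\tfrac\sigma2|g_k|^2+\eta.\tag{7}$$

**Lemma 1 (Halving the energy).** *Let (6) hold for $k\ge k_0$, with $\beta_k\in[0,1]$. Let $H>0$ and $r\ge2\sqrt H$ be such that $L(x)\le2H$ implies $|x|\le r$. Put $N:=r^2/(\sigma H)$ and $T:=\lceil400N\rceil$. Suppose that*
$$d\le10^{-4}\sqrt H/N,\qquad \eta\le10^{-4}H/N,\qquad E_{k_0}\le H.$$
*Then $E_k\le2H$ for all $k\ge k_0$, and $E_{k_0+T}\le H/2$.*

*Proof.* Note that $N\ge4$ and $T\le401N$. Define the dissipation
$$D_k:=\tfrac12(1-\beta_k^2)|u_k|^2+\tfrac\sigma2|g_k|^2.$$
By (7),
$$E_{k+1}\le E_k-D_k+d|u_k|+\tfrac12d^2+\eta .$$
Whenever $E_k\le2H$, we have $|u_k|\le2\sqrt H$ and $|q_k|\le r$. The last three terms then sum to at most $4\cdot10^{-4}H/N\le H/(4T)$. By induction, for $k_0\le k\le k_0+T$,
$$E_k\le\tfrac54H,\qquad E_{k_0+T}\le E_k+\tfrac14H,\qquad \sum_{j=k_0}^{k_0+T-1}D_j\le2H.\tag{8}$$

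Next we bound the average energy on this window. From (6a) we obtain the virial identity
$$|u_{k+1}|^2=\langle q_{k+1},u_{k+1}\rangle-\langle q_k,u_k\rangle+\langle q_k,(1-\beta_k)u_k+g_k-w_k\rangle .$$
From (6c), $\Phi_{k+1}\le r|g_k|+D_k/\sigma+\eta$. Since $(1-\beta_k)^2\le1-\beta_k^2$, the Cauchy–Schwarz inequality gives
$$\tfrac12(1-\beta_k)|u_k|+\tfrac32|g_k|\le\sqrt{5D_k/\sigma}.$$
Combining these three facts,
$$E_{k+1}\le\tfrac12\big(\langle q_{k+1},u_{k+1}\rangle-\langle q_k,u_k\rangle\big)+r\sqrt{5D_k/\sigma}+\frac{D_k}\sigma+\frac{rd}2+\eta .$$
Average over the window, using $|\langle q_k,u_k\rangle|\le2r\sqrt H$, (8), and the concavity of the square root:
$$\frac1T\sum_{k=k_0+1}^{k_0+T}E_k\le\frac{2r\sqrt H}{T}+r\sqrt{\frac{10H}{\sigma T}}+\frac{2H}{\sigma T}+\Big(\frac{rd}{2}+\eta\Big)\le\Big(\frac1{400}+\frac1{\sqrt{40}}+\frac1{800}+10^{-4}\Big)H<\frac H4 .$$
Hence $E_k\le H/4$ at some time in the window, and (8) gives $E_{k_0+T}\le H/2$. Repeating the argument on successive windows proves the bound for all $k\ge k_0$. ∎

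**Lemma 2 (Classical estimate).** *Let $\beta$ be given by (2) and let $u_0=0$. Suppose that (6a) and (6c) hold for $k\ge0$, and (6b) for $k\ge1$. Then, for $k\ge1$,*
$$\sqrt{\Phi_k}\le\frac{\sqrt2\,|q_0|}{k+1}+\frac{kd}{\sqrt2}+\sqrt{k\eta}.$$

*Proof.* Let
$$t_k:=\tfrac{k+1}2,\qquad p_k:=q_k+(t_k-1)u_k,\qquad W_k:=t_k^2\Phi_k+\tfrac12|p_k|^2 .$$
By (6c), $W_1\le\frac12|q_0+w_0|^2+\eta$.

For $k\ge1$, write $t=t_{k+1}$. Then $t\beta_k=t_k-1$, so $p_{k+1}=p_k+t(w_k-g_k)$. Add $t(t-1)$ times (6b) to $t$ times (6c), and use $t(t-1)\le t_k^2$. This gives
$$t^2\Phi_{k+1}\le t_k^2\Phi_k+\langle tg_k,p_{k+1}\rangle+\tfrac12|tg_k|^2+t^2\eta.$$
Therefore
$$W_{k+1}\le t_k^2\Phi_k+\tfrac12|p_k+tw_k|^2+t^2\eta\le\big(\sqrt{W_k}+td/\sqrt2\big)^2+t^2\eta.$$
By induction,
$$\sqrt{W_k}\le\frac1{\sqrt2}\Big(|q_0|+d\sum_{j=1}^kt_j\Big)+\Big(\eta\sum_{j=1}^kt_j^2\Big)^{1/2}.$$
Divide by $t_k$ and use $t_j\le t_k$. ∎

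### 4.2 Properties of $\mathcal H$

Given a solution of (1), set $q_0:=x_0$, $u_0:=x_0-x_{-1}$, and $e_{-1}=e_{-2}:=0$. For $k\ge0$, set
$$g_k:=\nabla L(y_k),\quad q_{k+1}:=y_k-g_k,\quad u_{k+1}:=q_{k+1}-q_k,\quad \Phi_{k+1}:=L(y_k)-\tfrac12|g_k|^2 .$$
Then $x_k=q_k-e_{k-1}$. Hence (6a) holds with $w_k=-(1+\beta_k)e_{k-1}+\beta_ke_{k-2}$ and $d=3\delta$. The descent lemma gives $L(q_{k+1})\le\Phi_{k+1}$.

We use the standard inequality [21, Theorem 2.1.5]
$$L(y')\ge L(y)+\langle\nabla L(y),y'-y\rangle+\tfrac12|\nabla L(y')-\nabla L(y)|^2 .$$
With $(y,y')=(y_k,y_{k-1})$, it is (6b) for $k\ge1$. With $(y,y')=(y_k,0)$, it is (6c) for $k\ge0$. In both cases $\sigma=1$ and $\eta=0$.

For the first step, convexity gives $L(y_0)\le L(x_0)+\langle g_0,u_1+g_0\rangle$. Thus
$$E_1\le L(x_0)+\tfrac12|\beta_0u_0|^2\le V(z_0).\tag{9}$$
Since $|\nabla L|^2\le2L$, the function $\sqrt L$ is $2^{-1/2}$-Lipschitz. Also $|x_k-q_k|\le\delta$ and $|x_k-x_{k-1}-u_k|\le2\delta$. Hence, for $k\ge1$,
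$$\sqrt{L(x_k)}\le\sqrt{\Phi_k}+\delta/\sqrt2,\qquad V(z_k)\le2E_k+8\delta^2.\tag{10}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le\Delta$, and let $V(z_0)\le\Delta$. Suppose that $3\cdot10^4\delta\le m(H)$ for all $H\in[\varepsilon,\Delta]$. Then $E_k\le2\Delta$ for all $k\ge1$. Moreover, with $H_i:=2^{-i}\Delta$,*
$$E_k\le2\varepsilon\qquad\text{for all }k\ge1+\sum_{i\ge0:\ H_i>\varepsilon}\frac{401\,\varrho(H_i)^2}{H_i}.$$
*The sum is at most $802\,\varrho(\Delta)^2/\varepsilon$.*

*Proof.* Since $L(x)\le\frac12|x|^2$, we have $\varrho(H)\ge2\sqrt H$. So Lemma 1 is available at each level $H\in[\varepsilon,\Delta]$, with $r=\varrho(H)$. Starting from (9), apply it at $H_0,H_1,\dots$ until the energy is at most $\varepsilon$, and then apply it at $H=\varepsilon$. The last claim follows from the monotonicity of $\varrho$ and a geometric sum. ∎

### 4.3 Stability and Convergence Rate of $\mathcal H$

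**UGAS, and item 1 of Theorem 3.** Define
$$\Gamma(\delta):=\sup\big(\{0\}\cup\{H>0:\ m(H)<3\cdot10^4\delta\}\big).$$
Always $\Gamma(0)=0$. The condition $L(x)/|x|^{4/3}\to\infty$ is equivalent to $\varrho(H)=o(H^{3/4})$, that is, to $m(H)\to\infty$ as $H\to\infty$. Under this condition, $\inf_{H\ge\varepsilon}m(H)>0$ for each $\varepsilon>0$. So $\Gamma$ is finite and nondecreasing, and $\Gamma(\delta)\to0$ as $\delta\to0$.

Proposition 1 applies at all levels above $\Gamma(\delta)$. Together with (10), it shows that if $V(z_0)\le\Delta$, then
$$\big(V(z_k)-4\Gamma(\delta)-8\delta^2\big)_+$$
is at most $4\Delta$ for all $k$, and at most $4\varepsilon$ for $k\ge1+802\varrho(\Delta)^2/\varepsilon$. Neither bound depends on the inputs or on $\delta$. Taking the supremum over all such solutions and all later times gives a function $b_0\in\mathcal{KL}$ with
$$V(z_k)\le b_0(V(z_0),k)+4\Gamma(\delta)+8\delta^2 .$$
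The function $V$ is continuous, has compact sublevel sets, and vanishes exactly on $\mathcal A$. It therefore lies between two $\mathcal K_\infty$ functions of $|z|_{\mathcal A}$, and ISS follows. For $\delta=0$ no growth condition was used, which proves UGAS.

**The rest of Theorem 1.** Since $R^2\ge4\Delta$, condition (4) implies $\delta\le R$ and $\delta^2\le\Theta$. For $1000\,\Theta\le H\le\Delta$,
$$m(H)\ge H^{3/2}/R^2\ge1000^{3/2}\delta\ge3\cdot10^4\delta .$$
For $k\ge2$, apply Proposition 1 with
$$\varepsilon=\min\big\{\Delta,\ \max\{1000\,\Theta,\ 802R^2/(k-1)\}\big\}.$$
With (10), this gives (5). The case $k=1$ follows from (9) and (10).

If $X^*$ is unbounded, it contains a ray. A solution moving outward along this ray sees zero gradients. Its velocity is constant for $\beta_k\equiv1$, and it decays arbitrarily slowly under large time shifts of (2). So $\mathcal A$ is not UGAS. ∎

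**Upper bound in Theorem 2.** Lemma 2 and (10) give
$$\sqrt{L(x_k)}\le\frac{\sqrt2\,|x_0|}{k+1}+3k\delta,\tag{11}$$
where $|x_0|\le R$. Let $K:=(R/\delta)^{2/3}$, with $K=\infty$ if $\delta=0$. For $\delta>0$,
$$K^2\delta^2=R^2/K=\Theta .$$
For $k\le K$, use (11) together with the bound $C\Delta$ from (5). For $k>K$, we have $R^2/k\le\Theta$, so (5) gives $L(x_k)\le C\Theta$. In both cases $L(x_k)\le CB_k$. ∎

**Item 2 of Theorem 4.** The sweep schedule takes values in $[0,1]$. Proposition 1 therefore gives $|q_k|\le R$, and hence $|x_k|\le2R$, for all $k$.

Each run is a solution of (1)–(2) started at rest. By (11), a run of length $s$ ends with $\sqrt L\le3R/s+3s\delta$. By (7), within a run $\sqrt{E_{k+1}}\le\sqrt{E_k}+3\delta/\sqrt2$. With (9) and (10), this shows that a run of length $s'$ increases $\sqrt L$ by at most $3s'\delta$.

In sweep $j$, let $s$ be the largest power of two not exceeding $\min\{2^j,\sqrt{R/\delta}\}$. The runs after the one of length $s$ have total length less than $s$. Hence
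$$\sqrt{L(x_{k_j})}\le3R/s+6s\delta\le6R\,2^{-j}+12\sqrt{R\delta}.$$
Since $k_j\le2^{j+2}$, the claim follows. ∎

### 4.4 Lower Bounds

**Exact gradients.** For $0<a\le\min\{R/4,2\Delta/R\}$, let $h_a(x)$ equal $x^2/2$ for $|x|\le a$ and $a|x|-a^2/2$ otherwise. Define on $\mathbb R$
$$L(x)=h_a(x)+\tfrac12(|x|-R/2)_+^2,\qquad x_{-1}=x_0=R/2.\tag{12}$$
This function is convex with $1$-Lipschitz derivative, and $L(x_0)\le\Delta$. For $|x|>R$ we have $L(x)>R^2/8\ge2\Delta$, so $\varrho(\Delta)\le R$.

While the queries lie in $[R/4,R/2]$, the steps $\ell_j:=x_{j-1}-x_j$ satisfy
$$\ell_{j+1}=\beta_j\ell_j+a,\qquad\text{so that}\qquad 0\le\ell_j\le ja.$$
Take $a=\min\{R/(4k^2),2\Delta/R\}$. By induction, the first $k$ queries and $x_k$ lie in $[R/4,R/2]$. Therefore
$$L(x_k)\ge aR/8\ge\tfrac1{32}\min\{\Delta,R^2/k^2\}.\tag{13}$$

**Rotating solutions.** Identify $\mathbb R^2$ with $\mathbb C$. For $\lambda\in[0,1]$, define $\omega\in[0,\pi/2]$ by $\cos\omega=2(1-\lambda)/(2-\lambda)$. Direct computation gives
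$$(1-\lambda)(2-e^{-i\omega})-e^{i\omega}=-i\lambda\sin\omega,\qquad \sin\omega\le|1-e^{i\omega}|\le\sqrt{2\lambda}.\tag{14}$$

**Lower bound in Theorem 2.** The case $\delta=0$ is (13), so let $\delta>0$. Note that $K\ge1$. Put $s:=\min\{k,\lfloor K\rfloor\}$ and $\lambda:=1/s$, and define
$$L(x)=\tfrac\lambda2|x|^2+\tfrac{1-\lambda}2(|x|-R/2)_+^2 .$$
This function satisfies Assumptions 1 and 2, and again $\varrho(\Delta)\le R$.

We prescribe a solution and compute the errors that produce it. Let $\psi(t)$ equal $0$ for $t\le0$, $\sin^2(\pi t/2)$ on $[0,1]$, and $1$ for $t\ge1$. Set
$$A:=\delta s^{3/2}/40,\qquad A_j:=A\psi(j/s),\qquad x_j:=A_je^{ij\omega}.$$
Then $x_{-1}=x_0=0$. Since $A\le R/40$, we have $|y_j|\le3A\le R/2$, so the required errors are $e_j=(1-\lambda)y_j-x_{j+1}$. With $a_j:=A_j-A_{j-1}$, (14) gives
$$\begin{aligned}e_je^{-ij\omega}={}&-i\lambda A_j\sin\omega-(1-\lambda)(1-\beta_j)(1-e^{-i\omega})A_j\\&+\big((1-\lambda)\beta_je^{-i\omega}-e^{i\omega}\big)a_j-(a_{j+1}-a_j)e^{i\omega}.\end{aligned}$$
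The coefficient of $a_j$ in the third term has modulus at most $\lambda+(1-\beta_j)+2\sin\omega$. The function $\psi'$ is bounded by $2$, is $5$-Lipschitz, and vanishes at $0$. Hence, for $j\ge0$,
$$A_j\le\frac{2Aj}s,\qquad 0\le a_j\le\min\Big\{\frac{2A}s,\frac{5Aj}{s^2}\Big\},\qquad|a_{j+1}-a_j|\le\frac{5A}{s^2}.$$
Using only that $0\le1-\beta_j\le3/(j+2)$, we obtain
$$|e_j|\le\big(\sqrt2+6\sqrt2+(2+15+4\sqrt2)+5\big)As^{-3/2}\le\delta .$$
For every $j\ge s$,
$$L(x_j)=\frac{A^2}{2s}=\frac{s^2\delta^2}{3200}\ge c\min\{k^2\delta^2,\Theta\}.$$
Together with (13), this gives $\mathcal E_k\ge cB_k$. The choice $s=\lfloor K\rfloor$ gives the last claim of the theorem. ∎

**Item 1 of Theorem 4.** We may assume $\delta>0$. Let $s=\lfloor K\rfloor$, and call $k_0$ *good* if $1-\beta_j\le1/s$ for $k_0\le j\le k_0+s$.

Suppose that only finitely many indices are good. In example (12), every sufficiently late block of $s+1$ steps then takes $\ell$ to at most $(1-1/s)\ell+(s+1)a$. Thus $\ell_j\le C_\beta a$, with $C_\beta\ge1$ independent of $a$ and $j$, as long as the queries remain in $[R/4,R/2]$. For large $k$, the choice $a=R/(4C_\beta k)$ gives $\mathcal E_k(\beta,0)\ge R^2/(32C_\beta k)$, contrary to the hypothesis.

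So there are infinitely many good indices. For each good $k_0$, remain at the minimizer until time $k_0$, and then follow the rotating solution above for $s$ steps. Its error bound remains valid, because $1/s\le3/(j+2)$ for $0\le j\le s$. Hence $\mathcal E_{k_0+s}(\beta,\delta)\ge c\,\Theta$. ∎

**Items 2 and 3 of Theorem 3.** Write $L(x)=F(|x|)$, take the center of symmetry as $x^*$, and work in a plane through it. For $\rho>0$, let $\lambda(\rho):=F'(\rho)/\rho\in[0,1]$, and let $\omega(\rho)$ be the corresponding angle. Put
$$A(\rho):=\rho/|2-e^{-i\omega(\rho)}|\in[\rho/3,\rho].$$
For $\beta_k\equiv1$, the sequence $x_k=A(\rho)e^{ik\omega(\rho)}$ has $|y_k|=\rho$. Convexity gives $F'(\rho)\le F(2\rho)/\rho$. By (14), the sequence therefore solves (1) with
$$|e_k|\le\sqrt2\,\rho\,\lambda(\rho)^{3/2}\le\sqrt2\,F(2\rho)^{3/2}/\rho^2.\tag{15}$$

If the growth condition fails, (15) stays bounded along a sequence $\rho\to\infty$. We then have solutions that remain forever at arbitrarily large distance from $\mathcal A$ under a common error bound, which contradicts ISS. The map $y\mapsto y-\nabla L(y)$ is nonexpansive, so replacing $\beta_k\equiv1$ by a time shift of (2) changes the required error by at most $2\rho(1-\beta_k)$. This is at most $1$ for a large enough shift, which proves item 2.

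Under the hypothesis of item 3, (15) is at most some constant $B$ for all $\rho\ge1$. For $k\ge1$, prescribe
$$x_k=A(\rho_k)e^{i\vartheta_k},\qquad \vartheta_{k+1}=\vartheta_k+\omega(\rho_k).$$
By rotational symmetry, for $k\ge2$ the norm of the required error is a continuous function of $(\rho_{k-1},\rho_k,\rho_{k+1},\beta_k)$. It is at most $B$ at the points $(\rho,\rho,\rho,1)$. By uniform continuity, there is a decreasing sequence $\iota_N>0$ with the following property: the error is at most $B+1$ whenever the three radii lie in $[1,N]$, and their increments and $1-\beta_k$ are at most $\iota_N$.

For $N=1,2,\dots$, hold $\rho_k$ at $N$ until $1-\beta_k\le\iota_{N+2}$, and then raise it to $N+1$ in increments of at most $\iota_{N+2}$. All but finitely many errors are bounded by $B+1$, and $|x_k|\to\infty$. ∎

### 4.5 Properties of the Continuous-Time Model

**Proof of Theorem 5.** Absorb the factor $\zeta^2$ into $L$, $e$, and $\delta$, so that $\nabla L$ is $\zeta^2$-Lipschitz.

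The clock satisfies $\tau<4$ for at most four time units. The unperturbed vector field is globally Lipschitz in $z$, uniformly in $\tau$, and vanishes on $\mathcal A$. During this period, Grönwall's inequality gives $|z(t)|_{\mathcal A}\le C_\zeta(|z(0)|_{\mathcal A}+\delta)$. It remains to study $\tau\ge4$.

Put $v:=\dot\xi$, $\varphi:=3/(\tau+2)\le\frac12$, and $\chi:=(\tau-2)/(\tau+2)\in[0,1]$. Let $y:=\xi+(1-\varphi)v$ and $g:=\nabla L(y)$. Then
$$\dot v=-\varphi v-g-e,\qquad \dot y=(1-\varphi\chi)v-(1-\varphi)(g+e).$$
Because $\sqrt L$ is Lipschitz, the energy $E:=L(y)+\frac12|v|^2$ is comparable to $L(\xi)+\frac12|v|^2$, with constants depending only on $\zeta$. Set $D:=\frac\varphi2|v|^2+\frac18|g|^2$. Young's inequality gives, almost everywhere,
$$\dot E=-\varphi\chi\langle g,v\rangle-(1-\varphi)|g|^2-\varphi|v|^2-\langle e,v+(1-\varphi)g\rangle\le-D+\delta|v|+2\delta^2 .$$

Let $r:=\max\{1,\zeta\}\varrho(H)\ge2\sqrt H$ and $T:=4000r^2/H$. Suppose that $\delta\le10^{-5}H^{3/2}/r^2$ and $E(t_0)\le H$. While $E\le2H$, we have $|y|\le r$, $|v|\le2\sqrt H\le r$, and $\delta|v|+2\delta^2\le H/(4T)$. As in (8), on $[t_0,t_0+T]$ the energy rises by at most $H/4$ between any two times, and $\int D\,dt\le2H$.

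The virial identity now reads
$$(1-\varphi\chi)|v|^2=\tfrac{d}{dt}\langle y,v\rangle+\langle g+e,\,y+(1-\varphi)v\rangle+\varphi\langle y,v\rangle .$$
Since $1-\varphi\chi\ge\frac12$ and $L(y)\le r|g|$,
$$E\le\tfrac{d}{dt}\langle y,v\rangle+r(3|g|+\varphi|v|)+2r\delta\le\tfrac{d}{dt}\langle y,v\rangle+9r\sqrt D+2r\delta .$$
The mean of $E$ over the window is therefore at most
$$4r\sqrt H/T+9r\sqrt{2H/T}+2r\delta<H/4 .$$
Hence $E(t_0+T)\le H/2$, and $E(t)\le2H$ for all $t\ge t_0$.

This is Lemma 1 with different constants. Applying it over dyadic levels, as in Proposition 1 and Section 4.3, gives item 1 and the first bound of item 2. Under quadratic growth, $T$ is bounded independently of $H$, which gives item 3.

For the accelerated bound, we use the function
$$V_1:=L(\xi)+\tfrac12\big|\tfrac2{\tau+2}\xi+v\big|^2 .$$
When $e=0$ and $\tau\ge1$, it satisfies $\dot V_1\le-2V_1/(\tau+2)$ at every state; see [4, Proposition 3.2] and [1, Appendix C]. The error adds at most $\delta\sqrt{2V_1}$ to $\dot V_1$. For $\tau_0=0$, integration gives
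$$\sqrt{V_1}\le C'/(t+2)+\delta(t+2)\qquad (t\ge1).$$
Use this bound for $t\le\delta^{-2/3}$, and the first bound of item 2 afterward. ∎

## 5 Extensions

The argument also covers constraints, nonsmooth terms, and the inexact oracle of [8]. Let $L=f+h$, where $f:\mathbb R^n\to\mathbb R$ is convex and $h$ is proper, closed, and convex. Fix $\theta\in(0,1)$ and $\eta_0\ge0$. Suppose that at $y_k$ an oracle returns $(\tilde f_k,\tilde g_k)$ with
$$0\le f(x)-\tilde f_k-\langle\tilde g_k,x-y_k\rangle\le\tfrac{\theta M}2|x-y_k|^2+\eta_0\qquad\text{for all }x.$$
Replace the gradient step in (1) by
$$x_{k+1}=\operatorname{prox}_{h/M}\big(y_k-(\tilde g_k+e_k)/M\big),\qquad|e_k|\le\delta .$$

**Theorem 6.** *Let $x^*$ minimize $L$, and suppose that $L(x)-L^*\le2\Delta$ implies $|x-x^*|\le R$, where $MR^2\ge4\Delta>0$. Let $x_{-1}=x_0$ satisfy $L(x_0)-L^*\le\Delta$, and use the standard momentum. Put*
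$$\Theta':=(MR^4\delta^2)^{1/3}+R\sqrt{M\eta_0}.$$
*There is a constant $C_\theta$, depending only on $\theta$, such that if $C_\theta\Theta'\le\Delta$, then*
$$L(x_k)-L^*\le C_\theta\big(MR^2/k^2+\Theta'\big)\qquad\text{for all }k\ge1.$$

*Proof.* Normalize as in Section 4, and put $g_k:=y_k-x_{k+1}-e_k$. Then $g_k-\tilde g_k\in\partial h(x_{k+1})$. With the two oracle inequalities, this gives, for every $x$,
$$L(x_{k+1})\le L(x)+\langle g_k,x_{k+1}-x\rangle+\tfrac\theta2|g_k+e_k|^2+\eta_0 .$$
For $\sigma:=(1-\theta)/2$, Young's inequality gives $\theta|g_k+e_k|^2\le(1-\sigma)|g_k|^2+\delta^2/\sigma$. Taking $x=x_k$ and $x=0$, we see that (6) holds for all $k\ge0$ with
$$q_k=x_k,\quad \Phi_k=L(x_k),\quad w_k=-e_k,\quad d=\delta,\quad \eta=\eta_0+\delta^2/(2\sigma).$$

We have $\delta\le(\Theta')^{3/2}/R^2$. Since $\Theta'\le R^2$, also $\eta\le(1+\frac1{2\sigma})(\Theta')^2/R^2$. Thus Lemma 1 applies with $r=R$ at all positive levels between $C'_\theta\Theta'$ and $\Delta$, for some $C'_\theta$ depending only on $\theta$. Applying it over dyadic levels bounds $L(x_k)$ by a $\theta$-dependent multiple of $R^2/k+\Theta'$. This proves the claim when $k\Theta'\ge R^2$.

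When $k\Theta'<R^2$, we have $k^2\delta^2\le\Theta'$ and $k\eta\le(1+\frac1{2\sigma})\Theta'$, so the claim follows from Lemma 2. ∎

In particular, the term $k\eta_0$ of [8] saturates no higher than order $R\sqrt{M\eta_0}$. This is consistent with the impossibility result there, which concerns bounds linear in $\eta_0$.

## 6 Conclusion

Evaluating the gradient at a look-ahead point gives Nesterov's method a source of dissipation that survives as its friction vanishes. For convex objectives with a bounded set of minimizers, this dissipation yields UGAS without a supervisor. It also limits the effect of small persistent gradient errors to order $\delta^{2/3}$, which is sharp. For errors of arbitrary bounded size, the critical growth of the objective is $|x|^{4/3}$.

We have not optimized the absolute constants. A necessary and sufficient condition for ISS of an individual nonradial objective remains open, as does the endpoint $\theta=1$ in Theorem 6.

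## References

[1] D. M. Hustig-Schultz and R. G. Sanfelice, "Uniting Nesterov and heavy ball methods for uniform global asymptotic stability of the set of minimizers," arXiv:2202.07739, 2022.

[2] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, 1983.

[3] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] M. Muehlebach and M. I. Jordan, "A dynamical systems perspective on Nesterov acceleration," *Proc. ICML*, 2019.

[5] J. I. Poveda and N. Li, "Inducing uniform asymptotic stability in non-autonomous accelerated optimization dynamics via hybrid regularization," arXiv:1905.12110, 2019.

[6] A. R. Teel, J. I. Poveda, and J. Le, "First-order optimization algorithms with resets and Hamiltonian flows," *Proc. IEEE CDC*, 2019.

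[7] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *Proc. NeurIPS*, 2011.

[8] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[9] H. Attouch, Z. Chbani, J. Peypouquet, and P. Redont, "Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity," *Math. Program.*, vol. 168, 2018.

[10] H. Attouch, J. Fadili, and V. Kungurtsev, "On the effect of perturbations in first-order optimization methods with inertia and Hessian driven damping," *Evol. Equ. Control Theory*, vol. 12, 2023.

[11] A. d'Aspremont, "Smooth optimization with approximate gradient," *SIAM J. Optim.*, vol. 19, 2008.

[12] M. B. Cohen, J. Diakonikolas, and L. Orecchia, "On acceleration with noise-corrupted gradients," *Proc. ICML*, 2018.

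[13] A. Vasin, A. Gasnikov, P. Dvurechensky, and V. Spokoiny, "Accelerated gradient methods with absolute and relative noise in the gradient," *Optim. Methods Softw.*, vol. 38, 2023.

[14] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar, "Robust accelerated gradient methods for smooth strongly convex functions," arXiv:1805.10579, 2018.

[15] A. S. Berahas, L. Cao, and K. Scheinberg, "Stochastic and noisy oracles in smooth continuous optimization," arXiv:2610.41086, 2026.

[16] B. Li, B. Shi, and Y.-X. Yuan, "Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity," *SIAM J. Optim.*, vol. 34, 2024.

[17] H. Li and X. Wang, "Linear convergence of Nesterov's acceleration for all momentum parameter," arXiv:2611.10205, 2026.

[18] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, "A second-order gradient-like dissipative dynamical system with Hessian-driven damping," *J. Math. Pures Appl.*, vol. 81, 2002.

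[19] B. Shi, S. S. Du, M. I. Jordan, and W. J. Su, "Understanding the acceleration phenomenon via high-resolution differential equations," *Math. Program.*, vol. 195, 2022.

[20] C. Park, J. Park, and E. K. Ryu, "Factor-$\sqrt2$ acceleration of accelerated gradient methods," *Appl. Math. Optim.*, vol. 88, 2023.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
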